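# Stacked Potential Boosters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffy and Helmbold showed that gradient descent on the usual sigmoidal potentials does not give a PAC booster. The resulting algorithm is still a learner, so it can serve as the weak learner for another copy of itself. We ask when such a stack boosts, and how deep it must be. For a bounded potential $p$ and small steps, a stack boosts if $p(0)$ lies below the average of $p(-\infty)$ and $p(\infty)$, and no stack boosts if it lies above. The two non-boosters of Duffy and Helmbold behave very differently. No DOOM II stack can guarantee any improvement on its weak learner. One layer of Squared Error(p) turns error $\eta$ into worst-case error $\eta^{5/3}$, up to logarithmic factors, so $\log_{5/3}\ln(1/\epsilon)\pm O(1)$ layers are necessary and sufficient for error $\epsilon$. We find the exponent for every pair of exponential tails, and show that the least depth attainable by a bounded potential is $\log^*(1/\epsilon)\pm O(1)$.

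## 1 Introduction

Schapire's original booster [1] was built from a procedure that is not a booster. A vote of three hypotheses only reduces error $\eta$ to $3\eta^2-2\eta^3$, and arbitrary accuracy comes from applying the procedure to itself. AdaBoost [2] replaced this recursion with a single weighted vote, and was later recognized as gradient descent on an exponential potential of the margins [3, 4].

Bounded potentials are attractive alternatives because they limit the influence of mislabeled examples. Convex potentials, by contrast, are defeated by random label noise [6]. Two standard bounded choices are the DOOM II sigmoid [4] and Squared Error(p) [3], also known as the Savage loss [7]. Duffy and Helmbold [5] proved that neither leads to a PAC booster, and call the resulting methods *leveraging* algorithms. BrownBoost [8] boosts with a sigmoid, but changes it over time. Nock and Mansour [9] give a descent method for almost arbitrary losses, but its rate assumes a condition on the weights that can fail near local minima.

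This paper asks whether Schapire's recursion can rescue a fixed bounded potential. We stack copies of its leveraging algorithm, each acting as the weak learner of the copy above. The outcome depends on the ratio

$$\Lambda=\frac{p(-\infty)-p(0)}{p(0)-p(\infty)}.$$

The condition $\Lambda>1$ says that abstaining costs less than a confident random guess. The depth depends on the tails. In the table, "tails $(a,b)$" means that $-p'$ decays like $e^{-au}$ on the right and $e^{-b|u|}$ on the left.

| Potential | Least depth for error $\epsilon$ |
|---|---|
| $\Lambda<1$, or $p'$ even (DOOM II) | no depth suffices |
| $\Lambda>1$, tails $(a,b)$, $a\le b$ | $\Theta(\ln(1/\epsilon))$ |
| $\Lambda>1$, tails $(a,b)$, $a>b$ | $\log_\kappa\ln(1/\epsilon)\pm O(1)$ |
| best bounded potential | $\log^*(1/\epsilon)\pm O(1)$ |

Here $\log^*$ is the iterated logarithm, and

$$\kappa=k+2-\frac{2^{k+1}b}{a+b},\qquad\text{where } k\ge1 \text{ is the integer with } 2^kb<a+b\le 2^{k+1}b. \tag{1}$$

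To our knowledge, stacks of potential-based non-boosters have not been analyzed before. The recursion is Schapire's. Our lower bounds follow [5] in using an adversary that keeps part of the sample misclassified, and we view examples as chips moving on a line, as in drifting games [10].

## 2 PAC Boosting and Bounded Potentials

A *weighted sample* is a finite set of examples $(x,y)$, $y=\pm1$, with a probability distribution $Q$.

**Definition 1** *For $\eta<1/2$, an $\eta$-weak learner takes a weighted sample and returns a $\pm1$ valued hypothesis of weighted error at most $\eta$. Its edge is $r=1-2\eta$ and its odds are $\rho=(1-\eta)/\eta$.*

A weak PAC learner supplies such hypotheses by re-sampling and retrying. As in [5], guarantees must hold however the hypotheses are chosen, so lower bounds may treat the learner as an adversary.

**Definition 2** *A PAC booster uses any weak learner of edge $r$, with hypotheses from a class of VC dimension $d$, to reach true error $\epsilon$ with probability $1-\delta$. Its numbers of examples and weak learner calls must be polynomial in $1/\epsilon$, $1/\delta$, $1/r$ and $d$.*

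Our notation is as follows.

- $h_t$ is the weak hypothesis of round $t$, and $\alpha_t$ is its vote.
- $F_t=\sum_{s\le t}\alpha_sh_s$. The master hypothesis predicts $+1$ where $F_t>0$ and $-1$ elsewhere.
- $u_t=yF_t(x)$ is the margin, and $u_0=0$.
- The *error* at round $t$ is $Q(u_t\le0)$. This bounds the weighted error of the master hypothesis. The two are equal when all labels are $+1$, as they are in our lower bounds.
- $p$ is the potential and $w=-p'$. We write $P_t=\mathbf E_Q\,p(u_t)$ and $W_t=\mathbf E_Q\,w(u_t)$.

Throughout, $p$ is bounded, $p(\infty)=0$, $w$ is positive, and for some $B$

$$w(u+v)\le e^{B|v|}w(u)\quad\text{for all }u,v. \tag{2}$$

Since $w$ is integrable, (2) makes it bounded, vanishing at $\pm\infty$, and summable along arithmetic progressions. We say that $p$ has *tails* $(a,b)$ if $w(u)=\Theta(e^{-au})$ and $w(-u)=\Theta(e^{-bu})$ for $u\ge0$.

## 3 Stacking Leveraging Algorithms

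We use the un-normalized leveraging algorithm of [5]. In round $t$ it calls the weak learner on the distribution proportional to $Q\cdot w(u_{t-1})$. It then chooses $\alpha_t\in[0,\alpha]$ to minimize $P_t$. The *cap* $\alpha$ is a constant, as in [5]. The letters $c,C$ denote positive constants that depend only on $p$ and $\alpha$ and may change between occurrences.

**Definition 3** *Error $\eta$ leverages to $\eta'$ in $T$ rounds if, for every weighted sample and every $\eta$-weak learner, some round $t\le T$ has error at most $\eta'$. Let $g(\eta)$ be the infimum of such $\eta'$ over all $T$.*

The function $g$ is nondecreasing, and the first round shows that $g(\eta)\le\eta$.

**Definition 4** *A stack of depth $\ell$ has targets $1/2>\epsilon_0>\dots>\epsilon_\ell$ and round limits $T_1,\dots,T_\ell$, which do not depend on the sample. Layer $0$ is an $\epsilon_0$-weak learner. Layer $i$ runs the leveraging algorithm with layer $i-1$ as its weak learner, and returns its master hypothesis as soon as the error is at most $\epsilon_i$. The stack is sound if every call to layer $i$ returns within $T_i$ rounds, whatever the input and whatever layer $0$ does.*

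**Lemma 1** *Suppose the weak learner has edge $r$ and odds $\rho$.*

1. *We have $P_t\le P_{t-1}-cr^2W_{t-1}$. In particular, every vote is positive.*
2. *If $\rho\ge e^{2B\alpha}$, every vote equals $\alpha$. In this case let $V_{s,t}$ be the sum of the increases in an example's potential during rounds $s+1,\dots,t$. Then*
$$P_t+(\rho e^{-B\alpha}-1)\,\mathbf E_QV_{s,t}\le P_s, \tag{3}$$
*and hence $\mathbf E_QV_{s,t}\le CP_s/\rho$.*

**Proof:** Split $W_{t-1}=W^++W^-$ according to whether $h_t$ is right or wrong, so that $W^+\ge\rho W^-$. By (2), a vote $\beta$ lowers the potential of the first part by at least $W^+(1-e^{-B\beta})/B$. It raises that of the second by at most $W^-(e^{B\beta}-1)/B$. For $B\beta\le1$ the net decrease is at least $(r\beta-B\beta^2)W_{t-1}$. Taking $\beta=\min(\alpha,r/(2B))$ gives part 1.

The derivative of the potential in $\beta$ is at most $W^-e^{B\beta}-W^+e^{-B\beta}$. Under the hypothesis of part 2 this is negative for $\beta<\alpha$, so the vote is $\alpha$. The decrease on the first part is then at least $\rho e^{-B\alpha}$ times the increase on the second. Summing over rounds gives (3). ∎

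**Lemma 2** *A stack is sound if and only if $\epsilon_{i-1}$ leverages to $\epsilon_i$ in $T_i$ rounds for every $i$. In particular, a sound stack has $\epsilon_i\ge g(\epsilon_{i-1})$.*

**Proof:** Sufficiency follows by induction. For necessity, note that the first distribution a layer passes down is its own input. So the first call to layer $i$ receives the input of the whole stack, and each query of layer $i$ reaches layer $0$ unchanged. Suppose layer $0$ answers with any $h$ of error at most $\epsilon_{i-1}$. Each intervening layer then meets its target in one round and returns $h$. Thus layer $i$ can face an arbitrary sample and an arbitrary $\epsilon_{i-1}$-weak learner. ∎

Except in Theorem 1, we measure margins in units of $\alpha$ whenever all votes equal $\alpha$. That is, we replace $p(u)$ by $p(\alpha u)$. Margins then move by $\pm1$, while $\Lambda$ and $\kappa$ are unchanged.

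## 4 Stacks that Don't Boost

We first show that depth does not help when $\Lambda<1$. We then limit the progress that one layer can make.

**Theorem 1** *If $\Lambda<1$, there is an $\eta<1/2$ such that $g(\eta)=\eta$ for all sufficiently small caps. Hence no sound stack with $\epsilon_0\ge\eta$ has a target below $\eta$.*

**Proof:** We plan the margins in continuous time and then round them. The plan is a nonatomic probability space of examples, each with a 1-Lipschitz path $\bar u(\tau)$ starting at $0$. Paths of total mass at least $1/2$ will never be positive, and for some $r>0$ and almost all $\tau$,

$$\mathbf E[w(\bar u)\bar u']\ge 2r\,\mathbf E[w(\bar u)]. \tag{4}$$

Choose $\mu\in(1/2,1)$ and $\theta>1$ with $\theta\mu\Lambda<1-\mu$. A low group of mass $\mu$ follows $-v(\tau)$. The remaining high group follows $z(\tau)$, defined by

$$(1-\mu)\bigl(p(0)-p(z)\bigr)=\theta\mu\bigl(p(-v)-p(0)\bigr). \tag{5}$$

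By the choice of $\mu$ and $\theta$, $z$ stays bounded as $v\to\infty$. Therefore $dz/dv=O(w(-v))$, which is bounded and tends to zero.

Put $K=2e^{4B}/w(0)$. Take $X$ so large that $dz/dv\le1$ for $v\ge X$ and

$$K\int_0^\infty w(-2X-2s)\,ds\le\mu-\tfrac12 .$$

Let $v$ grow at a constant speed, small enough that $v',z'\le1$, until it reaches $X$ at some time $\tau_0$. After that let $v'=1$. At time $\tau_0+s$, mass leaves the low group at rate $Kw(-2X-2s)$ and rises at unit speed forever. Mass at least $1/2$ never leaves. The high group obeys (5) until $\tau_1=\tau_0+X+2$, and then rises at unit speed.

Before $\tau_1$, differentiating (5) shows that the left side of (4) is at least $(\theta-1)\mu w(-v)v'$, since departures only increase it. This is bounded away from zero on $[0,\tau_1]$, and $w$ is bounded above.

At a time $\tau_0+\tau\ge\tau_1$, the falling examples have total weight at most $w(-X-\tau)$. Those that left with $0\le(\tau-X)/2-s\le1$ now lie in $[0,2]$. By (2) their total weight is at least

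$$Ke^{-4B}w(0)\,w(-X-\tau)=2w(-X-\tau).$$

Every example that is not falling rises at unit speed, so the left side of (4) is at least $\mathbf E[w(\bar u)]/3$. This proves (4) with an $r$ independent of $\alpha$.

Now set $\eta=(1-r)/2$, and take $\alpha$ small enough for Lemma 1(2). Let $h_1$ err exactly on a set $E$ of mass $\eta$ that never leaves the low group. Give each example an independent uniform $\xi\in[0,1)$, and define the later hypotheses by

$$u_{t+1}=u_1+\alpha\bigl(t-2\lfloor n_t+\xi\rfloor\bigr),\qquad n_t=\tfrac12\bigl(t-\bar u(t\alpha)/\alpha\bigr).$$

The increments of $n_t$ lie in $[0,1]$, so every move is $\pm\alpha$. Also $|u_{t+1}-u_1-\bar u(t\alpha)|<2\alpha$. On $E$ the margin is therefore a multiple of $\alpha$ smaller than $\alpha$, so $E$ is always misclassified.

The mean over $\xi$ of $(u_{t+2}-u_{t+1})/\alpha$ is the average of $\bar u'$ over $[t\alpha,(t+1)\alpha]$. For $\tau$ in this interval, $w(u_{t+1})$, $w(\bar u(t\alpha))$ and $w(\bar u(\tau))$ agree to within a factor $e^{4B\alpha}$. Averaging (4) over the interval shows that $h_{t+2}$ has edge at least $2r-O(B\alpha)$. This exceeds $r$ for small $\alpha$.

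For any $T$, merging examples with the same first $T$ moves gives a finite weighted sample. Thus $g(\eta)=\eta$, and Lemma 2 gives the statement about stacks. ∎

**Theorem 2** *For every cap and all $\eta<1/2$:*

1. *If $w(-u)\le Mw(u)$ for all $u\ge0$, then $g(\eta)\ge\eta/M$.*
2. *If $p$ has tails $(a,b)$ with $a>b$, then $g(\eta)\ge c\eta^\kappa$.*
3. *For every bounded potential, $g(\eta)\ge e^{-C/\eta}$.*

**Proof:** For part 1, note that $M\ge1$. The adversary repeats one hypothesis that errs on mass $\eta/M$. Its weighted error is always at most $\eta/(\eta+1-\eta/M)\le\eta$.

For the other parts, monotonicity of $g$ lets us assume that $\eta$ is small, so margins move by $\pm1$. Divide the sample into groups $j=0,1,\dots,\infty$, with masses proportional to numbers $q_j$. Group $j$ is misclassified by $h_1,\dots,h_j$ and by no later weak hypothesis. For a run of $T$ rounds, the groups $j\ge T$ can be merged into one.

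After round $t$, group $0$ has margin $t$ and group $\lfloor t/2\rfloor$ has margin $0$ or $1$. The groups about to be misclassified have margin $-t$. So the strategy is legal if, for all $t\ge0$,

$$w(-t)\sum_{t<j\le\infty}q_j\ \le\ \eta\,\max\bigl\{q_0w(t),\ c_0\,q_{\lfloor t/2\rfloor}\bigr\}, \tag{6}$$

where $c_0=\min(w(0),w(1))$. It then gives $g(\eta)\ge q_\infty/\sum_jq_j$. In effect, the groups returning through margin zero carry the weight and hide group $\infty$.

For part 2, put $\sigma=a+b$ and $\gamma_i=\sigma/2^{i-1}-2b$. By (1), $\gamma_i>0$ for $1\le i\le k$. For a small $\zeta$, take

$$q_0=1,\qquad q_j=\sum_{i=1}^k\zeta^ie^{-\gamma_ij}\quad(1\le j<\infty),\qquad q_\infty=\zeta^\kappa .$$

Let $S_{i,t}=\zeta^ie^{-(\sigma/2^i-b)t}$ and $S_t=\max_{0\le i\le k}S_{i,t}$. We have $w(t)\ge cS_{0,t}$, and $q_{\lfloor t/2\rfloor}\ge S_{i,t}$ for $1\le i\le k$. So the right side of (6) is at least $c\eta S_t$. The left side is at most

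$$C\zeta\Bigl(\sum_{i=0}^{k-1}S_{i,t}+\zeta^{\kappa-1}e^{-bt}\Bigr).$$

With $\theta=2^{k+1}b/\sigma-1\in[0,1)$, the last term in parentheses equals $S_{k-1,t}^{\theta}S_{k,t}^{1-\theta}$, which is at most $S_t$. Thus (6) holds when $\zeta$ is a small enough constant multiple of $\eta$. Since $\sum_jq_j\le2$, part 2 follows.

For part 3, let $\mu_0=1$ and $\mu_{j+1}=\mu_j/(1+Cw(-2j)/\eta)$. Take $q_\infty=\lim\mu_j$ and

$$q_j=\mu_j-\mu_{j+1}=Cw(-2j)\mu_{j+1}/\eta .$$

The sum in (6) is $\mu_{t+1}\le\mu_{\lfloor t/2\rfloor+1}$, so (2) gives (6) when $C$ is large. The total mass is $1$, and $q_\infty\ge\exp\bigl(-(C/\eta)\sum_jw(-2j)\bigr)$, where the series converges. ∎

**Corollary 1** *For the DOOM II potential $1-\tanh(\lambda u)$, with any fixed $\lambda>0$ and any cap, $g(\eta)=\eta$ for all $\eta$.*

**Proof:** Here $w$ is even, so Theorem 2(1) applies with $M=1$. ∎

Two conventions in Definition 4 can be relaxed for these adversaries.

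*Layers that do not stop early.* Suppose each layer runs all of its $T$ rounds and returns its last or its best master hypothesis. Move the groups $T/2\le j<\infty$, and any unwanted part of group $\infty$, into group $0$. This preserves (6) for $t<T$. Every master hypothesis then errs on group $\infty$, and the last errs nowhere else.

So, after subdividing the sample, a layer can be made to return *any* hypothesis whose error is at most the bound of Theorem 2. This is immediate for part 1 as well. By induction on the layers, the depth lower bounds of Section 6 also hold for these stacks.

*Round limits that grow with the sample.* The adversary of part 2 can last for $T=\exp(cm\eta^\kappa)$ rounds on a uniform sample of $m$ points, provided $\eta$ is small and $m\eta^\kappa\ge C\ln m$. Put $\lceil mq_j/2\rceil$ points in group $j$ for $1\le j\le J$, where $J$ is a large multiple of $\ln m$. Put $\lceil mq_\infty/4\rceil$ points in group $\infty$, one extra point in each group $\lceil(3/2)^i\rceil\le T$, and the rest in group $0$.

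Rounding and the extra points add at most $mq_\infty/4$ points, so (6) still holds for $t\le2J$. For larger $t$, some extra point has margin in $[-t/2-2,0]$. Its weight is at least $ce^{-bt/2}/m$, which exceeds $w(-t)/\eta$.

## 5 Stacks That Boost

When $\Lambda>1$, one layer raises any edge to a constant. Each further layer multiplies the odds by a constant, using a number of rounds that does not grow as the error falls.

**Theorem 3** *Suppose $\Lambda>1$ and $\alpha<(\ln\Lambda)/(2B)$. For all $\epsilon<\epsilon_0=(1-r)/2$ there is a sound stack with top target $\epsilon$ and depth $O(\ln(1/\epsilon))$ that makes at most $Cr^{-2}\epsilon^{-C}$ weak learner calls. These stacks form a PAC booster.*

**Proof:** Fix $\epsilon_1$ with $1/(1+\Lambda)<\epsilon_1\le1/(1+e^{2B\alpha})$. By Lemma 1(1), some round $1\le t<T$ has $W_t\le C/(r^2T)$. For any $v>0$, the error in that round is at most

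$$\frac{p(0)}{p(-v)}+\frac{W_t}{\min_{[-v,0]}w}.$$

The first term tends to $1/(1+\Lambda)$ as $v\to\infty$. So $\epsilon_0$ leverages to $\epsilon_1$ in $O(r^{-2})$ rounds. This layer is omitted if $\epsilon_0\le\epsilon_1$.

Now let $\eta\le\epsilon_1$ have odds $\rho$, so that Lemma 1(2) applies. Put $\Lambda_K=(p(-K)-p(0))/p(0)$, and fix an integer $K$ with $\lambda'=\Lambda_Ke^{-B\alpha}>1$. An example with $u_t\le-K$ has potential at least $(1+\Lambda_K)p(0)$, and has $V_{0,t}\ge\Lambda_Kp(0)$. Hence (3) gives

$$Q(u_t\le-K)\le\frac1{1+\lambda'\rho}\quad\text{for every }t .$$

Next consider the visits of one example to $\{-K+1,\dots,0\}$ in rounds $1,\dots,T$. It arrives either by a downward move, or by an upward move that undoes an earlier downward move across the same unit interval. The number of visits is therefore at most twice the number of its downward moves within $[-K,1]$. Each such move adds at least $c$ to $V_{0,T}$. Thus

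$$\sum_{t=1}^TQ(-K<u_t\le0)\le C\,\mathbf E_QV_{0,T}\le C/\rho ,$$

and some round has error at most $1/(1+\lambda'\rho)+C/(\rho T)$.

Fix $\lambda\in(1,\lambda')$. Since $1/(1+\lambda\rho)-1/(1+\lambda'\rho)\ge c/\rho$, a constant $T$ suffices to raise the odds from $\rho$ to $\lambda\rho$. Stacking $O(\ln(1/\epsilon))$ such layers and applying Lemma 2 gives the first claim.

It remains to bound the true error. After padding with zero votes, the output is computed by a fixed tree of linear threshold gates. The tree has depth $\ell$ and $N=\prod_iT_i$ weak hypotheses at its leaves. Its growth function is at most the product of those of its nodes [11], so Sauer's lemma gives $\Pi(m)\le(m+1)^{(d+\ell)N}$.

On $m$ random examples, the probability that some such tree has true error more than $\epsilon$ above its sample error is at most $4\Pi(2m)e^{-\epsilon^2m/8}$ [12]. Since $N$ does not depend on $m$, polynomially many examples give true error at most $2\epsilon$. ∎

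A layer does much better when the right tail is lighter than the left. The next bound matches Theorem 2(2) up to logarithmic factors.

**Theorem 4** *If $p$ has tails $(a,b)$ with $a>b$, then every sufficiently small $\eta$ leverages to $C\eta^\kappa\ln^{k+2}(1/\eta)$ in $O(\ln(1/\eta))$ rounds.*

**Proof:** Margins move by $\pm1$. Let $\sigma=a+b$, $L=\ln(1/\eta)$ and $\omega(u)=\min(e^{-au},e^{bu})$. Put $Z_t=e^{-bt}\omega(u_t)$ and $Y_t=\mathbf E_QZ_t$. Since $w=\Theta(\omega)$,

$$\mathbf E_Q[Z_t\,;\,h_{t+1}\text{ errs}]\le C\eta Y_t. \tag{7}$$

We classify examples by their last downward move. An example with none in the first $t$ rounds has $Z_t=e^{-\sigma t}$. If the last was in round $s+1$, then $u_t=u_s+t-s-2$. Because $\ln\omega$ is concave and $u_s\ge-s$,

$$\frac{Z_t}{Z_s}\le Ce^{-b(t-s)}\frac{\omega(t-2s)}{\omega(-s)}=Ce^{-\sigma(t-2s)_+}.$$

Together with (7), this gives

$$Y_t\le e^{-\sigma t}+C\eta\sum_{s=0}^{t-1}Y_s\,e^{-\sigma(t-2s)_+}.$$

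For $i\ge0$, the function $s/2^i+(t-2s)_+$ of $s$ has minimum $t/2^{i+1}$, attained at $s=t/2$. Induction on $t$ therefore yields

$$Y_t\le\sum_{i\ge0}(C\eta t)^ie^{-\sigma t/2^i}. \tag{8}$$

Let $n=\lceil2^kL/\sigma\rceil$ and $n\le t\le2n$. Then $z=e^{-\sigma t/2^k}$ lies in $[c\eta^2,\eta]$. In the sequence $\eta^ie^{-\sigma t/2^i}$, the ratio of term $i+1$ to term $i$ is $\eta z^{-2^{k-i-1}}$. This ratio is at least $1$ for $i<k$, at most $C$ for $i=k$, and at most $C\sqrt\eta$ for $i>k$. As $t=O(L)$, (8) gives $Y_t\le CL^{k+1}\eta^kz$. Since $b<\sigma/2^k$,

$$e^{bt}Y_t\le CL^{k+1}\eta^ke^{(b-\sigma/2^k)n}\le CL^{k+1}\eta^{k+1}e^{bn}. \tag{9}$$

Finally, suppose an example has $u_{2n+1}\le0$. Since $u_n\ge-n$, there is a $t\in[n,2n]$ at which $u_t\le1$ and $h_{t+1}$ errs on it. At the first such $t$ we still have $u_t\ge-n$, so $\omega(u_t)\ge ce^{-bn}$. By (7) and (9),

$$Q(u_{2n+1}\le0)\le C\eta e^{bn}\sum_{t=n}^{2n}e^{bt}Y_t\le CL^{k+2}\eta^{k+2}e^{2bn}\le CL^{k+2}\eta^\kappa .$$

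∎

## 6 Some Stackable Potentials

In this section the cap satisfies the condition of Theorem 3. For fixed $\epsilon_0$, let $\ell(\epsilon)$ be the least depth of a sound stack with top target $\epsilon$. Constants in the depth bounds may depend on $\epsilon_0$.

**Corollary 2** *Let $\Lambda>1$ and let $p$ have tails $(a,b)$. If $a\le b$, then $\ell(\epsilon)=\Theta(\ln(1/\epsilon))$. If $a>b$, then*
$$\ell(\epsilon)=\log_\kappa\ln(1/\epsilon)\pm O(1),$$
*and such a depth is attained with $r^{-2}\exp\bigl(O((\ln\ln(1/\epsilon))^2)\bigr)$ weak learner calls.*

**Proof:** The first case follows from Theorems 2(1) and 3. In the second, write $L_i=\ln(1/\epsilon_i)$. Theorem 2(2) forces $L_{i+1}\le\kappa L_i+C$, so $L_i=O(\kappa^i)$.

Conversely, $O(1)$ layers from Theorem 3 make $L_i$ exceed any chosen constant. Theorem 4 then allows $L_{i+1}=\kappa L_i-C\ln L_i$. This sequence grows geometrically, so $\sum_i(\ln L_i)/L_i$ converges, and hence $L_i\ge c\kappa^i$. Each of these layers uses $O(\ln(1/\epsilon))$ rounds. ∎

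**Corollary 3** *Stacks of Squared Error(p) with cap $1/8$ form a PAC booster. For this potential $g(\eta)=\eta^{5/3+o(1)}$ and $\ell(\epsilon)=\log_{5/3}\ln(1/\epsilon)\pm O(1)$.*

**Proof:** Here $p(u)=(1+e^{2u})^{-2}$ and $w(u)=4e^{2u}(1+e^{2u})^{-3}$. So $\Lambda=3$, $B=4$, and $1/8<(\ln3)/8$. The tails are $(4,2)$, giving $k=1$ and $\kappa=5/3$. ∎

DOOM II lies exactly on the boundary. The shifted sigmoid $1-\tanh(u+s)$ has $\Lambda=e^{2s}$ and tails $(2,2)$. With a small enough cap it boosts at depth $\Theta(\ln(1/\epsilon))$ when $s>0$, and at no depth when $s\le0$.

Our last result identifies the shallowest stacks possible.

**Theorem 5** *Every bounded potential has $\ell(\epsilon)\ge\log^*(1/\epsilon)-O(1)$. The sigmoidal potential given for $u\ge0$ by*
$$w(u)=e^{-2u},\qquad w(-u)=\frac1{(1+u)(1+\ln(1+u))^2}$$
*yields a PAC booster of depth $\log^*(1/\epsilon)+O(1)$.*

**Proof:** Let $C\ge1$ be the constant of Theorem 2(3), and put $z_i=2C/\epsilon_i$. Then $z_{i+1}\le2Ce^{z_i/2}\le e^{z_i}$, which gives the lower bound.

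The displayed potential has $\Lambda=2$ and $B=3$. By Theorem 3, $O(1)$ layers reach any small constant error. Now consider a layer with small weak error $\eta$. Fix $s\ge1$ and write $V=V_{s,4s}$. During rounds $s+1,\dots,4s$, each example falls under at least one of three cases.

- It moves down at most $s/2$ times. Then $u_{4s}\ge s$, so $p(u_{4s})\le e^{-cs}$.
- It moves down from some margin $v\ge0$. The exponential right tail gives $V\ge c\,p(v)$, so $p(u_{4s})\le p(v)+V\le CV$.
- It moves down more than $s/2$ times within $[-4s,0]$. Then $V\ge(s/2)w(-4s)\ge c/\ln^2(4s)$, so $p(u_{4s})\le p(-\infty)\le CV\ln^2(4s)$.

Lemma 1(2) gives $\mathbf E_QV\le C\eta P_s$. Taking $s=4^{j-1}$, we obtain

$$P_{4^j}\le e^{-c4^j}+C\eta j^2P_{4^{j-1}} .$$

For $j\le(2C\eta)^{-1/2}$ the last coefficient is at most $1/2$. In this range

$$2^jP_{4^j}\le p(0)+\sum_{i\ge1}2^ie^{-c4^i}=O(1).$$

The error is at most $P_{4^j}/p(0)$. So $\eta$ leverages to any $\eta'\ge e^{-c/\sqrt\eta}$ in $O(1/\eta'^2)$ rounds.

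Take $\epsilon_{i+1}=e^{-c/\sqrt{\epsilon_i}}$, raising the last target to $\epsilon$ if it overshoots. Before that adjustment, $z_i=c/(4\sqrt{\epsilon_i})$ satisfies $z_{i+1}=(c/4)e^{2z_i}\ge e^{z_i}$, which gives the depth. Also $\epsilon_{i+1}\le\epsilon_i^2$ except possibly at the top, so the product of the round limits is $r^{-2}\epsilon^{-O(1)}$. The generalization argument of Theorem 3 now applies. ∎

## 7 Conclusions

A bounded potential that fails to boost may still do enough for a recursion to finish the job. With small steps it suffices that $p$ satisfy one strict convexity inequality, at the three points $-\infty$, $0$ and $\infty$. The tails then govern the depth, which ranges from $\ln(1/\epsilon)$ down to $\log^*(1/\epsilon)$ but is never constant.

Some cases remain open. We settle the boundary $\Lambda=1$ only when $p'$ is even, and Theorems 1 and 3 require a small cap. Theorem 1 and the $\log^*$ lower bound concern round limits that do not depend on the sample.

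We have made no claim about noise. Since bounded potentials were introduced to resist mislabeled examples, it would be useful to know how much of that resistance survives stacking.

## References

[1] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[2] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[3] J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *The Annals of Statistics*, 28(2):337–407, 2000.

[4] L. Mason, J. Baxter, P. Bartlett, and M. Frean. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*, 1999.

[5] N. Duffy and D. Helmbold. Potential boosters? In *Advances in Neural Information Processing Systems 12*, pages 258–264, 1999.

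[6] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

[7] H. Masnadi-Shirazi and N. Vasconcelos. On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. In *Advances in Neural Information Processing Systems 21*, 2008.

[8] Y. Freund. An adaptive version of the boost by majority algorithm. *Machine Learning*, 43(3):293–318, 2001.

[9] R. Nock and Y. Mansour. How to boost any loss function. In *Advances in Neural Information Processing Systems 37*, 2024. arXiv:2407.02279.

[10] R. E. Schapire. Drifting games. *Machine Learning*, 43(3):265–291, 2001.

[11] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

[12] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
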